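\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wt}{w_{srk}}

\title{On the radius and the block size of perfect codes in the sum-rank metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B25; 94B65; 11T71}
\keywords{Sum-rank metric; perfect code; Lloyd's theorem; determinant method}

\begin{document}

\begin{abstract}
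We consider perfect sum-rank metric codes, linear or not, in a direct sum of $t$ copies of $\F_q^{n\times n}$ with $n\ge2$. We prove that if such a code corrects $e\ge2$ errors, then both $e$ and $n$ are bounded by an absolute constant, which we do not compute. Thus, for all sufficiently large square blocks, no perfect code corrects more than one error, whatever the field and the number of blocks. It follows that each finite field admits only finitely many perfect codes with square blocks, $n\ge2$ and $e\ge2$. For two such blocks we exclude every radius $e\ge1$. These results strengthen the non-existence theorems of Del Prete, Roccolano and Zullo.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a finite set with an integer-valued metric, and let $\C\subseteq X$ have at least two elements and minimum distance $d$. No point of $X$ is within distance $e=\lfloor (d-1)/2\rfloor$ of two codewords. If all balls of radius $e$ have the same size $V$, this gives the \emph{sphere-packing bound}
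\[
|\C|\,V\le |X|.
\]
In the case of equality, $\C$ is a \emph{perfect code of radius $e$}.

For the Hamming metric over a finite field, the possible parameters were determined in a line of work completed by Tiet\"av\"ainen \cite{Tie}. For the rank metric there is no perfect code of positive radius when the matrices have at least two rows and two columns; see Loidreau \cite{Loi}. The sum-rank metric contains both as special cases, and the study of its perfect codes was begun by Mart\'inez-Pe\~nas \cite{MP}.

The work closest to ours is that of Del Prete, Roccolano and Zullo \cite{DRZ}, on linear perfect codes in
\[
\M=\underbrace{\F_q^{n\times n}\oplus\dots\oplus\F_q^{n\times n}}_{t\text{ times}},\qquad n\ge2 .
\]
For $t=2$ their results leave open a number of cases with $q\le19$. For general $t$ they exclude $e\ge3t$ when $q>\exp(4)$ and $d$ is odd, and they obtain congruences that $t$ must satisfy. More recently, Shi, Wang and Sol\'e \cite{SWS} derived non-existence results for several metrics, including the sum-rank metric, from a Lloyd-type theorem. Abiad, Khramova, Polak and Zullo \cite{AKPZ} ruled out further parameters by eigenvalue and semidefinite bounds and, when all blocks but one are $1\times1$, by volume estimates. As far as we know, no bound on $e$ independent of $t$ was available, even for fixed $q$ and $n$.

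Our main result bounds both the radius and the block size, uniformly in all the other parameters and without assuming linearity.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every prime power $q$, every $t\ge1$ and every $n\ge2$, if $\M$ contains a perfect code of radius $e\ge2$, then
\[
e\le c\qquad\text{and}\qquad n\le c .
\]
Moreover, for each $q$ there are only finitely many such codes, over all $n\ge 2$, $e\ge2$ and $t$.
\end{theorem}

The proofs use limiting arguments, and we do not compute $c$.

Section \ref{sec:prel} fixes the notation. In Section \ref{sec:balls} we compute the Fourier transform of a ball and state the conditions of Lloyd and Delsarte \cite{Del73} in the form we need. Sections \ref{sec:two}, \ref{sec:radius} and \ref{sec:size} then show that $\M$ has no perfect code of radius $e$ when:
\begin{itemize}
\item $t\le2$ and $e\ge1$ (see Theorem \ref{thm:two});
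\item $e$ exceeds an absolute constant (see Theorem \ref{thm:radius});
\item $e\ge2$ and $n$ exceeds a constant depending only on $e$ (see Theorem \ref{thm:size}).
\end{itemize}

Several classical ideas enter the proofs. The approximation of Lloyd polynomials by Hermite polynomials is due to Bannai \cite{Ban}; see also \cite{Hong}. The use of the sum of their zeros is standard in the Hamming metric \cite{Tie}. Here the Lloyd polynomial has several variables, so its zeros form a hypersurface. We handle this with the determinant method of Jarn\'ik \cite{Jar} and Bombieri and Pila \cite{BP}, and with a $p$-adic auxiliary polynomial in the spirit of Heath-Brown \cite{HB}.

\section{Sum-rank metric codes}\label{sec:prel}

Throughout, $q$ is a power of a prime $p$, $n\ge2$, $Q=q^n$, and $\M$ is as above. The letter $C$ denotes absolute constants, not always the same. We write $[z^j]f$ for the coefficient of $z^j$ in $f$.

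\begin{definition}
The \textbf{sum-rank weight} of $x=(x_1,\dots,x_t)\in\M$ is $\wt(x)=\sum_i\rk(x_i)$, and the distance between $x$ and $y$ is $\wt(x-y)$. A \textbf{code} is any subset of $\M$ with at least two elements.
\end{definition}

If a code $\C$ has minimum distance greater than $2e$, then deleting $2e$ of the $nt$ rows is injective on $\C$. This gives the Singleton-like bound (see \cite{BGR})
\begin{equation}\label{eq:singleton}
2e<nt,\qquad |\C|\le|\M|\,Q^{-2e}.
\end{equation}

Put $g_s=|\mathrm{GL}_s(\F_q)|$, so that $q^{s^2}/4\le g_s\le q^{s^2}$. The Gaussian coefficient $\qb ds=g_s^{-1}\prod_{i<s}(q^d-q^i)$ is a polynomial of degree $s$ in $q^d$. For $s\le n$, the number of $n\times n$ matrices of rank $s$ is $k_s=\qb ns^2g_s$, and
\begin{equation}\label{eq:ks}
Q^{2s}/(16g_s)\le k_s\le Q^{2s}/g_s .
\end{equation}

For $u\in\M$ we set
\[
d_i=d_i(u)=\dim\ker u_i,\qquad N_s(u)=\sum_{i=1}^t\qb{d_i}s\in\Z .
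\]
The symbols $\E$ and $\Pr$ refer to a uniformly random $u\in\M$, for which the $d_i$ are independent. For $0\le s\le n$ we have
\begin{equation}\label{eq:corank}
\tfrac14q^{-s^2}\le \frac{k_{n-s}}{Q^n}=\Pr(d_i=s)\le\Pr(d_i\ge s)\le\E\qb{d_i}s=\qb nsQ^{-s}\le4q^{-s^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:moments}
\E\,q^{md_i}\le Cq^{m^2/4}\qquad(m\ge0).
\end{equation}

\section{Balls and their Fourier transforms in the sum-rank metric}\label{sec:balls}

Fix a non-trivial additive character $\psi$ of $\F_q$. Put $\langle x,u\rangle=\psi(\operatorname{tr}(xu^\top))$ for matrices, and $\langle x,u\rangle=\prod_i\langle x_i,u_i\rangle$ on $\M$.

\begin{definition}
A function of $u\in\M$ has \textbf{degree at most $r$} if it is a linear combination of the characters $\langle x,u\rangle$ with $\wt(x)\le r$.
\end{definition}

Degrees are subadditive under multiplication. The average of $\langle x,u_i\rangle$ over the matrices $x$ whose rows lie in a subspace $U$ is the indicator of $U\subseteq\ker u_i$. Hence $\qb{d_i}s$, and every polynomial of degree $s$ in $q^{d_i}$, has degree at most $s$.

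The next lemma is a generating function for Delsarte's $q$-Krawtchouk polynomials \cite{Del78}.

\begin{lemma}\label{lem:F}
If $u\in\F_q^{n\times n}$ has kernel of dimension $d$, then $\sum_x z^{\rk x}\langle x,u\rangle$ equals
\[
F_d(z)=\sum_{s=0}^n\qb ds(Qz)^s\prod_{i=0}^{n-s-1}(1-q^iz).
\]
\end{lemma}
\begin{proof}
The $q$-binomial identity $\sum_j\qb mjz^j\prod_{i<m-j}(1-q^iz)=1$ gives
\[
z^{\rk x}=\sum_Uz^{\dim U}\prod_{i<n-\dim U}(1-q^iz),
\]
where $U$ runs over the subspaces containing the rows of $x$. Multiply by $\langle x,u\rangle$ and sum first over $x$.
\end{proof}

Define $\phi_j$ and $f_j$ by
\[
F_d(w/Q)=\sum_{s=0}^n\qb dsw^s\prod_{i=s+1}^n(1-q^{-i}w)=\sum_{j\ge0}\phi_j(d)w^j=\exp\Big(\sum_{j\ge1}f_j(d)\frac{w^j}j\Big).
\]
Both are polynomials of degree at most $j$ in $q^d$, and for $j\le n$ the difference $\phi_j(d)-\qb dj$ has smaller degree. Since $\qb ds\le(2q^{d-1})^s$, we have $|F_d(w/Q)-1|\le1/2$ for $|w|\le q^{1-d}/C$. Cauchy's estimate then gives
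\begin{equation}\label{eq:cauchy}
|\phi_j(d)|,\ |f_j(d)|\le(Cq^{d-1})^j .
\end{equation}
By Lemma \ref{lem:F} and \eqref{eq:ks}, the functions $\phi_0=1,\phi_1,\dots,\phi_n$ are orthogonal for the law of $d_i$, with $\|\phi_s\|_2^2=k_sQ^{-2s}\asymp q^{-s^2}$. We put
\[
\chi_s=\frac{\phi_s}{\|\phi_s\|_2},\qquad X_s=\frac1{\sqrt t}\sum_{i=1}^t\chi_s(d_i),\qquad \sigma^2=\frac{tk_1}{Q^2}\asymp\frac tq .
\]
With $N=N_1(0)=t(Q-1)/(q-1)$, we have
\begin{equation}\label{eq:X1}
N_1=N/Q+\sigma X_1,\qquad X_1(0)=Q\sigma .
\end{equation}

The Fourier transform of the ball of radius $e$ is the \textbf{Lloyd function}
\[
L(u)=\sum_{\wt(x)\le e}\langle x,u\rangle=[z^e]\,\frac1{1-z}\prod_{i=1}^tF_{d_i}(z),
\]
and $V=L(0)$ is the volume of the ball.

\begin{proposition}\label{prop:nu}
If $\M$ contains a perfect code $\C$ of radius $e$, then there is a probability measure $\nu$ on $\M$ such that:
\begin{enumerate}
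\item $\nu(0)=1/V$;
\item $\int f\,d\nu=\E f$ for every $f$ of degree at most $2e$;
\item $L(u)=0$ for every non-zero $u$ in the support of $\nu$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\widehat\C(u)=\sum_{c\in\C}\langle c,u\rangle$ and $\nu(u)=|\widehat\C(u)|^2/(|\C||\M|)$. Then $\nu(0)=|\C|/|\M|$. Also $\int\langle x,u\rangle\,d\nu=|\C\cap(\C+x)|/|\C|$, which is $1$ for $x=0$ and $0$ for $0<\wt(x)\le2e$. Finally, the convolution of the indicators of $\C$ and of the ball is constant, so $\widehat\C(u)L(u)=0$ for $u\ne0$.
\end{proof}

From now on, $\nu$ is the measure attached to the code under consideration. As in \cite{Loi,DRZ}, a first restriction comes from the Singleton-like bound.

\begin{proposition}\label{prop:vol}
If $\M$ contains a perfect code of radius $e$, then $V$ is a power of $p$ divisible by $Q^{2e}$. Moreover $e<3t/2$, and $e<t$ if $q\ge3$.
\end{proposition}
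\begin{proof}
The integer $V$ divides $|\M|$, and $V\ge Q^{2e}$ by \eqref{eq:singleton}. With $z=5/Q^2<1$, \eqref{eq:ks} gives
\[
Q^{2e}\le V\le\sum_{x\in\M}z^{\wt(x)-e}\le Q^{2e}5^{-e}\Big(\sum_{s\ge0}5^s/g_s\Big)^t .
\]
For $q=2$ the last series is $1+5+\frac{25}6+\frac{125}{168}+\frac{625}{20160}+\dots<11<5^{3/2}$. For $q\ge3$ it is at most $1+\frac52+\frac{25}{48}+\frac{125}{11232}+\dots<5$.
\end{proof}

\section{Perfect codes in $\F_q^{n\times n}\oplus\F_q^{n\times n}$}\label{sec:two}

Proposition \ref{prop:vol} already settles the two-block cases left open in \cite{DRZ}.

\begin{theorem}\label{thm:two}
If $n\ge2$ and $t\le2$, then $\M$ contains no perfect code of radius $e\ge1$.
\end{theorem}
\begin{proof}
If $e=1$, then $V=1+t(Q-1)^2/(q-1)$. This is less than $Q^2$ for $t=1$ and congruent to $-1$ modulo $q$ for $t=2$. Both contradict Proposition \ref{prop:vol}.

If $e\ge2$, that proposition forces $q=t=e=2$, and $n\ge3$ by \eqref{eq:singleton}. Here $k_1=(Q-1)^2$ and $k_2=(Q-1)^2(Q-2)^2/6$, so
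\[
3V=3(1+k_1)^2+6k_2=4Q^4-18Q^3+37Q^2-36Q+16\equiv16\pmod{32}.
\]
Thus $Q^4\nmid V$, a contradiction.
\end{proof}

\section{Arbitrary number of blocks: bounding the radius}\label{sec:radius}

In this section we assume that there is a sequence of perfect codes with $e\to\infty$, in which $q$, $t$ and $n\ge2$ may vary freely, and we derive a contradiction. All statements concern sufficiently late terms of the sequence. The constants in $O(\cdot)$ and $\asymp$ are absolute.

We first show that $t$ is larger than any fixed power of $qe$. We then show that the support of $\nu$ is well spread, and finally that the zero set of $L$ cannot contain such a set.

\subsection{The number of blocks is large}

We need an estimate of inclusion--exclusion type; compare \cite{EGLNV}.

\begin{lemma}\label{lem:product}
Let $1\le D\le n$, and assume that $D=n$ or $q^{D^2/2}>t$. Let $h_1,\dots,h_t\colon\{0,\dots,n\}\to[-1,1]$ be functions, all but at most $K$ of which are the indicator of $\{0,\dots,D\}$. Then
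\[
\Big|\int\prod_ih_i(d_i)\,d\nu-\E\prod_ih_i(d_i)\Big|\le C^{K+1}\,t\,q^{-e}.
\]
\end{lemma}
\begin{proof}
Newton interpolation at $1,q,\dots,q^n$ gives $h_i(d)=\sum_{s=0}^nh_{i,s}\qb ds$. The tail $h_i^{(r)}(d)=\sum_{s\ge r}h_{i,s}\qb ds$ vanishes for $d<r$. For $d\ge r$ it equals $g_r\qb dr$ times the divided difference of $h_i$ at the nodes $1,\dots,q^{r-1},q^d$. The absolute values of the weights in this divided difference are largest when $d=r$. They are then $g_r^{-1}q^{\binom{r-j}2}\qb rj$ for $0\le j\le r$, with sum $g_r^{-1}\prod_{j<r}(1+q^j)$. Hence, with $\rho_r=5q^{\binom r2}$,
\[
|h_i^{(r)}(d)|\le\rho_r\qb dr,\qquad |h_{i,r}|\le\rho_r .
\]

Let $T_{i,r}=[z^r]\prod_{j\le i}\sum_sh_{j,s}\qb{d_j}sz^s$, and define $T^+_{i,r}$ in the same way with $|h_{j,s}|$ in place of $h_{j,s}$. Put $S_i=\sum_{r<e}T_{i,r}$. Then $S_0=1$ and
\[
S_{i-1}h_i(d_i)-S_i=\sum_{r=1}^eT_{i-1,e-r}\,h_i^{(r)}(d_i).
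\]
Multiplying by $\prod_{j>i}h_j(d_j)$ and summing over $i$, we get
\[
\Big|\prod_ih_i(d_i)-S_t\Big|\le W:=\sum_{i=1}^t\sum_{r=1}^eT^+_{i-1,e-r}\,\rho_r\qb{d_i}r .
\]
Both $S_t$ and $W$ have degree at most $e$. By Proposition \ref{prop:nu}, the difference in the statement is therefore at most $2\,\E W$.

By \eqref{eq:corank}, $\rho_sq^s\,\E\qb{d_i}s\le20q^{-s(s-1)/2}$. So $B_j=\sum_s|h_{j,s}|q^s\,\E\qb{d_j}s$ is at most $C$. If $h_j$ is the indicator of $\{0,\dots,D\}$, then $h_{j,0}=1$ and $h_{j,s}=0$ for $1\le s\le D$, so that $B_j\le1+C/t$. By independence,
\[
\E W\le Cq^{-e}\sum_{i=1}^t\prod_{j<i}B_j\le C^{K+1}tq^{-e}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:long}
Along the sequence, $\log t/\log(qe)\to\infty$.
\end{proposition}
\begin{proof}
Otherwise we may pass to a subsequence on which $\log t/\log(qe)$ is bounded. Let $\ell$ be the least integer with $q^\ell>t$. Then $\ell/\log e$ is bounded. Put
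\[
D=\min\{n,\lceil\sqrt{2\ell}\,\rceil\},\qquad k=10\ell\,\big(2D(\ell+1)\big)^{D-1},\qquad K=kD,\qquad a=2K(\ell+1).
\]
Then $K=e^{o(1)}$, and so $K\le t$ by Proposition \ref{prop:vol}. Let $\Omega$ be the set of $u$ with all $d_i\le D$. By \eqref{eq:corank}, $\Pr(\Omega)\ge1/2$. Write $A=(A_1,\dots,A_D)$, where $A_d(u)$ is the number of $i$ with $d_i=d$. We construct a non-zero polynomial in $A$ of degree at most $K$ that vanishes on $\Omega\cap\operatorname{supp}\nu$, and then show that this is impossible.

\smallskip\noindent
\textbf{Step 1: a congruence.}
Let $j=0$ if $e<t+\ell$, and $j=1$ otherwise. In the second case $n\ge3$ by \eqref{eq:singleton}. Thus $b=q^{n-1-j}$ is always a multiple of $q$. The polynomials $\widetilde F_d(z)=q^jF_d(z/q^j)$ lie in $\Z[z]$, and modulo $qb$ they are all congruent to
\[
\widetilde F_0=(q^j-z)\prod_{i=1}^{n-1}(1-q^{i-j}z).
\]
We work in the Laurent series ring $(\Z/b^a\Z)((z))$. There $\widetilde F_0$ is a unit, because $q$ is nilpotent. We can write $\widetilde F_d/\widetilde F_0=1+qbY_d$, with $Y_1=y:=z/(1-bz)$. Put $P=\widetilde F_0^{\,t}/(q^j-z)$.

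If $u\ne0$, then $\prod_i\widetilde F_{d_i}/(q^j-z)$ lies in $\Z[z]$, and its coefficient of $z^e$ is $q^{j(t-1-e)}L(u)$. For $u\in\Omega$, the image of this polynomial in our ring is $P\prod_{d=1}^D(1+qbY_d)^{A_d}$. For a multi-index $\alpha$, let $c_\alpha\in\Z$ represent $[z^e]P\prod_dY_d^{\alpha_d}$, and set
\[
\Lambda(A)=\sum_{|\alpha|<a}c_\alpha(qb)^{|\alpha|}\prod_{d=1}^D\binom{A_d}{\alpha_d}.
\]
By Proposition \ref{prop:nu},
\begin{equation}\label{eq:Lambda}
\Lambda(A(u))\equiv0\pmod{b^a}\qquad\text{for all non-zero }u\in\Omega\cap\operatorname{supp}\nu .
\end{equation}
Since $q^s/s!$ is $p$-integral, $\Lambda$ belongs to the ring $\mathcal R=\Z_{(p)}[bA_1,\dots,bA_D]$. Let $v(f)$ be the least $p$-adic valuation of a coefficient of $f\in\mathbb Q[A]$, normalized by $v(b)=1$. By Gauss's lemma, $v(fg)=v(f)+v(g)$.

\smallskip\noindent
\textbf{Step 2: we have $r:=v(\Lambda)<5\ell$.}
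Suppose not. Then $b^{5\ell}$ divides all values of $\Lambda$ on $\Z^D$, and hence their finite differences $c_\alpha(qb)^{|\alpha|}$. In particular,
\begin{equation}\label{eq:cs}
[z^e]Py^s\equiv0\pmod{q^\ell}\qquad(0\le s<2\ell).
\end{equation}
Write $P=P_0U$, where $P_0=(1-z)^{t-1}$ if $j=0$, and $P_0=(-z)^{t-1}(1-z)^t$ if $j=1$. Then $U$ is a product of factors $1-q/z$ and $1-q^iz$ with $i\ge1$. Modulo $q^\ell$, its inverse is an integer polynomial in $qz$ and $q/z$.

We have $z/y=(1+by)^{-1}$ and $1/z=1/y+b$. Hence, modulo $q^\ell$, the series $(z/y)^\ell U^{-1}$ is an integer polynomial in $qy$ and $q/y$. So $z^\ell U^{-1}$ is, modulo $q^\ell$, an integer combination of the $y^s$ with $0<s<2\ell$. By \eqref{eq:cs}, $q^\ell$ divides $[z^e]z^\ell P_0$, which equals
\[
\pm\binom{t-1}{e-\ell}\quad\text{if }j=0,\qquad \pm\binom t{e-\ell-t+1}\quad\text{if }j=1 .
\]
This number is non-zero, by the choice of $j$ and because $\ell\le e<3t/2$. By Kummer's theorem, any prime power dividing it is at most $t$. This contradicts $q^\ell>t$.

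\smallskip\noindent
\textbf{Step 3: an auxiliary polynomial.}
For a value $x\ge0$ of $v$, let $\mathcal R_x=\{f\in\mathcal R:v(f)\ge x\}$. Then $|\mathcal R/\mathcal R_x|=\prod_\alpha b^{\max(x-|\alpha|,0)}$. Multiplication by $\Lambda$ embeds $\mathcal R/\mathcal R_{a-r}$ in $\mathcal R/\mathcal R_a$, and at most $a^D$ multi-indices satisfy $|\alpha|<a$. Therefore
\[
|\mathcal R/(\Lambda\mathcal R+\mathcal R_a)|\le b^{ra^D}<b^{ak^D/2},
\]
where the last inequality follows from Step 2 and the choice of $k$.

Consider the polynomials in $bA_1,\dots,bA_D$ of degree less than $k$ in each variable, with integer coefficients in $[0,b^{a/2})$. There are $b^{ak^D/2}$ of them, so two have a non-zero difference $\Phi_0\in\Lambda\mathcal R+\mathcal R_a$. At the points in \eqref{eq:Lambda}, the value of $\Phi_0$ is an integer multiple of $b^a$. Its absolute value is less than $b^{a/2}(bt)^{kD}\le b^a$, so it is zero.

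If $0\in\Omega$, then $D=n$ and $A_D(0)=t$. Hence $\Phi=(t-A_D)\Phi_0$ is a non-zero polynomial of degree at most $K$ that vanishes on all of $\Omega\cap\operatorname{supp}\nu$.

\smallskip\noindent
\textbf{Step 4: the contradiction.}
On $\Omega$, the vector $A$ takes all non-negative integer values with sum at most $t$. Since $K\le t$, the function $\Phi$ is not identically zero on $\Omega$.

Take an orthonormal basis of real functions on $\{0,\dots,D\}$, containing the constant $1$, for the law of $d_i$ conditioned on $d_i\le D$. By \eqref{eq:corank}, its members are bounded by $2q^{D^2/2}$. Expand $\Phi$ on $\Omega$ in the corresponding product basis. Only products with at most $K$ non-constant factors occur, and there are at most $(Dt+1)^K$ of these. Let $\Theta$ be one whose coefficient has the largest absolute value, and rescale $\Phi$ so that this coefficient is $1$. Then
\[
\E[\Phi\Theta\mathbf 1_\Omega]=\Pr(\Omega)\ge\tfrac12,\qquad\int\Phi\Theta\mathbf 1_\Omega\,d\nu=0 .
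\]
However, Lemma \ref{lem:product}, applied to each term, bounds the difference by
\[
(Dt+1)^K(4q^{D^2})^{2K}C^{2K+1}tq^{-e}=q^{O(K\ell)-e}=o(1).\qedhere
\]
\end{proof}

Put $\eps=1/\sigma$. We write $\Ot(\eps^a)$ for a quantity of absolute value at most $\eps^{a-o(1)}$, uniformly over the points considered. By Proposition \ref{prop:long}, $\eps\to0$, and every fixed power of $q$ or $e$ is $\Ot(1)$.

\subsection{The support is well spread}

Let $H_m(x)=[w^m]\exp(xw-w^2/2)$. These Hermite polynomials are orthogonal for the standard Gaussian measure, and
\begin{equation}\label{eq:hermite}
H_m'=H_{m-1},\qquad H_{m-2}=xH_{m-1}-mH_m .
\end{equation}
For large $m$, the zeros of $H_m$ are spaced at distances $\asymp m^{-1/2}$ throughout $[-2,2]$; see \cite[Chapter VI]{Sze}. Let $h=\min\{n,5\}$.

\begin{lemma}\label{lem:dense}
There is an absolute constant $C_0>0$ with the following property. For every $x\in[-1,1]^h$ there is $u\in\operatorname{supp}\nu$ such that
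\[
|X_s(u)-x_s|\le C_0/\sqrt e\quad(1\le s\le h),\qquad\max_iq^{d_i(u)}=\Ot(1).
\]
\end{lemma}
\begin{proof}
Let $J=\lfloor e/30\rfloor$. Choose consecutive zeros $\xi,\xi'$ of $H_{J+1}$ enclosing $x_s$. Let $\psi_s(X)$ be the multiple of $H_{J+1}(X)/((X-\xi)(X-\xi'))$ of Gaussian norm $1$. Gauss quadrature at the zeros of $H_{J+1}$ shows that $(X-x_s)\psi_s$ has Gaussian norm at most $|\xi-\xi'|=O(e^{-1/2})$. Let $\psi_{s,m}$, for $m<J$, be the coefficients of $\psi_s$ in the orthonormal basis $\sqrt{m!}\,H_m$.

For $\mathbf m\in\{0,\dots,J\}^h$, consider the products $\prod_i\chi_{s_i}(d_i)$ in which each $s\in\{1,\dots,h\}$ occurs $m_s$ times and the remaining $s_i$ are $0$. Let $E_{\mathbf m}$ be their sum, normalized in $L^2$. The $E_{\mathbf m}$ are orthonormal. With $\mathbf e_s$ the $s$-th unit vector, counting products gives
\[
X_sE_{\mathbf m}=\sqrt{(m_s+1)\Big(1-\frac{|\mathbf m|}t\Big)}\,E_{\mathbf m+\mathbf e_s}+\sqrt{m_s\Big(1-\frac{|\mathbf m|-1}t\Big)}\,E_{\mathbf m-\mathbf e_s}+E'.
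\]
Here $E'$ collects the terms in which a non-constant factor $\chi_{s_i}$ is replaced by the mean-zero part of $\chi_s\chi_{s_i}$. This operation preserves the set of non-constant positions, and terms with different such sets are orthogonal. So \eqref{eq:moments} and \eqref{eq:cauchy} give $\|E'\|_2\le|\mathbf m|q^{O(1)}/\sqrt t$. Thus, up to an error $\Ot(\eps)$, multiplication by $X_s$ acts on the index $m_s$ by the recurrence of the orthonormal Hermite polynomials.

The function $\Psi=\sum_{\mathbf m}\big(\prod_s\psi_{s,m_s}\big)E_{\mathbf m}$ has at most $e^5$ terms, norm $1$, and degree at most $15J\le e/2$. It follows that
\[
\E[\Psi^2(X_s-x_s)^2]=O(1/e).
\]
Next let $m=\min\{e,\lfloor\sqrt{\log_qt}\rfloor\}$, which tends to infinity. As a function of $d_i$, $\Psi$ lies in the span of $\chi_0,\dots,\chi_h$. By Cauchy--Schwarz, \eqref{eq:moments} and \eqref{eq:cauchy},
\[
\E\Big[\Psi^2\sum_iq^{md_i}\Big]\le t\sum_{s=0}^h\E[\chi_s(d_1)^2q^{md_1}]\le tq^{O(m^2)}=t^{O(1)}.
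\]
The integrands on the left of the last two displays have degree at most $2e$, so the same bounds hold for $\nu$. Markov's inequality for the probability measure $\Psi^2\nu$ now gives a point with all $|X_s-x_s|=O(e^{-1/2})$ and $\max_iq^{d_i}\le t^{O(1/m)}$.
\end{proof}

\subsection{Integer points on the zero set of $L$}

\begin{theorem}\label{thm:radius}
There is an absolute constant $e_0$ such that, for all $q$, all $t$ and all $n\ge2$, the space $\M$ contains no perfect code of radius $e>e_0$.
\end{theorem}
\begin{proof}
We continue with the sequence above, and may assume that $h$ is constant. Write
\[
\frac1{1-w/Q}\prod_iF_{d_i}(w/Q)=\exp\Big(\sum_{j\ge1}p_j\frac{w^j}j\Big),\qquad p_j=Q^{-j}+\sum_if_j(d_i).
\]

\noindent
\textbf{Step 1: coordinates.}
For $j\le5$, expand $f_j$ in the $\chi_s$. By \eqref{eq:moments} and \eqref{eq:cauchy}, $\|f_j\|_2=O(q^{j^2/2-j})$. Since $\sqrt t/\sigma\asymp\sqrt q$, we get
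\begin{equation}\label{eq:pj}
p_j=\E p_j+\sigma\sum_{s=1}^{\min(j,n)}a_{js}X_s,\qquad a_{js}=O(q^{(j-1)^2/2}).
\end{equation}
We have $f_1=\phi_1$, $f_2=2\phi_2-\phi_1^2$ and $f_3=3\phi_3-3\phi_1\phi_2+\phi_1^3$. Hence $p_1=Q^{-1}+\sigma X_1$ and $\E p_2=Q^{-2}-\sigma^2$. Comparing leading coefficients in $q^d$ shows that, for $j\le\min(n,3)$,
\begin{equation}\label{eq:gamma}
p_j=\gamma_jN_j+\text{an affine function of }N_1,\dots,N_{j-1},
\end{equation}
where $\gamma_1=1$, $\gamma_2=2-q(q+1)$ and $\gamma_3=3+q^2(q^2+q+1)(q^2+q-3)$. Also $a_{jj}=\gamma_j\|\phi_j\|_2\sqrt t/\sigma$. Thus
\begin{equation}\label{eq:sizes}
|\gamma_2|\asymp q^2,\quad|a_{22}|\asymp q^{1/2},\qquad\text{and, if }n\ge3,\qquad \gamma_3\asymp q^6,\quad a_{33}\asymp q^2 .
\end{equation}

\smallskip\noindent
\textbf{Step 2: choosing a branch.}
Let $\mathcal S$ be the set of points supplied by Lemma \ref{lem:dense} for $x_1=2C_0/\sqrt e$ and all $x_2,\dots,x_h\in[-1,1]$. By \eqref{eq:X1}, $0\notin\mathcal S$. On $\mathcal S$ put
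\[
v=-p_2=\sigma^2(1+\Ot(\eps)),\qquad b_j=p_jv^{-j/2}.
\]
Then $b_1=X_1+\Ot(\eps)\asymp e^{-1/2}$. By \eqref{eq:cauchy}, $|b_j|\le\sigma^2\theta^j$ for all $j\ge1$, where $\theta=\Ot(\eps)$ does not depend on $j$. The equation $L(u)=0$ becomes
\begin{equation}\label{eq:zero}
[w^e]\exp\Big(b_1w-\frac{w^2}2+\sum_{j\ge3}b_j\frac{w^j}j\Big)=0 .
\end{equation}
On series modulo $w^{e+1}$ we use the submultiplicative norm $\|\sum c_iw^i\|=\sum_{i\le e}|c_i|(2e)^i$. The sum over $j\ge3$ in \eqref{eq:zero} has norm $\Ot(\eps)$, and its part with $j\ge6$ has norm $\Ot(\eps^4)$. By \eqref{eq:hermite},
\begin{equation}\label{eq:back}
|H_{e-i}(x)|\le(2e)^i\max\{|H_e(x)|,|H_{e-1}(x)|\}\qquad(|x|\le1).
\end{equation}
So \eqref{eq:zero} gives $|H_e(b_1)|\le\Ot(\eps)|H_e'(b_1)|$. Since $H_e'/H_e=\sum_\xi(x-\xi)^{-1}$, there is a zero $\xi$ of $H_e$ with $b_1=\xi+\Ot(\eps)$. It satisfies $\xi\asymp e^{-1/2}$, and there are only $O(1)$ such zeros.

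Partition $\mathcal S$ according to $\xi$. After passing to a subsequence, the number of classes is constant, and the image of each class under $(X_2,\dots,X_h)$ converges to a compact set in the Hausdorff metric. These finitely many compact sets cover $[-1,1]^{h-1}$. Hence one of them, say $Z$, has non-empty interior. Let $\mathcal T$ be the corresponding class and $\xi$ its zero. Fix $u_0\in\mathcal T$, and write $\delta f=f(u)-f(u_0)$ for $u\in\mathcal T$. Below, ``constant'' means independent of $u$.

\smallskip\noindent
\textbf{Step 3: the equation of the branch.}
Define a linear functional by $\mathcal L(w^i)=H_{e-i}(\xi)/H_{e-1}(\xi)$. By \eqref{eq:back}, $|\mathcal L(f)|\le\|f\|$. By \eqref{eq:hermite},
\[
\mathcal L(w)=1,\qquad\mathcal L(w^3)=\xi^2-e+1,\qquad\mathcal L(w^4)=\xi(\xi^2-2e+3).
\]
Put $B=(b_1-\xi)w+\sum_{j\ge3}b_jw^j/j$, so that $\|B\|=\Ot(\eps)$. Equation \eqref{eq:zero} says that $\mathcal L(\exp B)=0$ on $\mathcal T$. Therefore $\mathcal L(\exp(B(u_0))\,\delta B)=O(\|\delta B\|^2)$.

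By \eqref{eq:pj}, $\delta b_j=\Ot(\eps^{j-1})$ for $j=3,4,5$. With $\lambda_j=\mathcal L(\exp(B(u_0))w^j)=\mathcal L(w^j)+\Ot(\eps)$, we obtain
\[
\lambda_1\delta b_1+\tfrac13\lambda_3\delta b_3+\tfrac14\lambda_4\delta b_4=\Ot(\eps^4)+O(\|\delta B\|^2).
\]
This first gives $\delta b_1=\Ot(\eps^2)$. Then $\|\delta B\|=\Ot(\eps^2)$, and so the right side is $\Ot(\eps^4)$. Set
\[
\alpha=-\frac{\lambda_3}{3\lambda_1}\asymp e,\qquad\beta=-\frac{\lambda_4}{4\lambda_1}=O(\sqrt e),\qquad\eta=(b_1-\alpha b_3-\beta b_4)(u_0)\asymp e^{-1/2}.
\]
Multiplying by $\sqrt v$, we find that on $\mathcal T$
\begin{equation}\label{eq:branch}
p_1=\eta\sqrt v+T+\Ot(\eps^3),\qquad T=\alpha p_3v^{-1}+\beta p_4v^{-3/2}.
\end{equation}

Let $r=\sqrt{v(u_0)}=\sigma(1+\Ot(\eps))$, and define
\[
x=\delta p_1,\qquad y=\frac{\delta v}r,\qquad z=\frac1r\Big(\delta p_3-\frac{p_3(u_0)}{r^2}\delta v\Big),\qquad\omega=\frac1r\Big(\delta p_4-\frac{3p_4(u_0)}{2r^2}\delta v\Big).
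\]
Since $p_3,p_4=\Ot(\eps^{-2})$, the quantities $y,z,\omega$ are $\Ot(1)$. Moreover $v=r^2+ry$ and
\[
\delta T=\alpha zr/v+\beta\omega/r^2+\Ot(\eps^3)=\Ot(\eps).
\]
By \eqref{eq:branch}, $\eta r+x=\eta\sqrt v+\delta T+\Ot(\eps^3)$. In particular $x=\eta y/2+\Ot(\eps)$. Squaring the first of these equations, and using $r/\sqrt v=1-y/(2r)+\Ot(\eps^2)$, we get
\begin{equation}\label{eq:key}
\eta^2\,ry=2\eta rx+x^2-2\eta\alpha z+\frac\eta r(\alpha yz-2\beta\omega)+\Ot(\eps^2).
\end{equation}
Finally, $\delta X_1=x/\sigma=\Ot(\eps)$. So \eqref{eq:pj} gives, up to errors $\Ot(\eps)$,
\begin{equation}\label{eq:yz}
y=-a_{22}\delta X_2,\qquad z=a_{33}\delta X_3+c_1\delta X_2,\qquad\omega=a_{44}\delta X_4+c_2\delta X_3+c_3\delta X_2 .
\end{equation}
Here the $c_i=\Ot(1)$ are constants, and terms $\delta X_s$ with $s>n$ are omitted.

\smallskip\noindent
\textbf{Step 4: an integer between $0$ and $1$.}
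For $m$ functions and $m$ points of $\mathcal T$, write $[G_1,\dots,G_m]$ for the absolute value of the determinant of their values.

\textbf{Case 1:} $n=2$. Let $I=[1,N_1,N_2]\in\Z$. By \eqref{eq:gamma}, $|\gamma_2|I=[1,x,ry]$. By \eqref{eq:yz}, $z=cy+\Ot(\eps)$ for a constant $c=\Ot(1)$. So \eqref{eq:key} reads
\[
(\eta^2+2\eta\alpha c/r)\,ry=2\eta rx+x^2+\Ot(\eps).
\]
Hence $|\gamma_2|I=\eta^{-2}[1,x,x^2]+\Ot(\eps)$, that is,
\[
I=\kappa\,[1,X_2,X_2^2]+\Ot(\eps),\qquad\kappa=\frac{\eta|a_{22}|^3}{8|\gamma_2|}\asymp(qe)^{-1/2}.
\]

\textbf{Case 2:} $n\ge3$. Let $I=[1,N_1,N_1^2,N_3,N_2]\in\Z$. By \eqref{eq:gamma}, \eqref{eq:key} and column operations,
\begin{align*}
|\gamma_2\gamma_3|I=[1,x,x^2,rz,ry]&=\eta^{-1}[1,x,x^2,z,\alpha yz-2\beta\omega]+\Ot(\eps)\\
&=\tfrac18\eta^2[1,y,y^2,z,\alpha yz-2\beta\omega]+\Ot(\eps).
\end{align*}
Substituting \eqref{eq:yz} and using column operations again, we get
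\[
I=[1,X_2,X_2^2,X_3,\kappa_1X_2X_3+\kappa_2X_4]+\Ot(\eps),
\]
where
\[
\kappa_1=\frac{\eta^2\alpha\,a_{22}^4a_{33}^2}{8\gamma_2\gamma_3},\qquad\kappa_2=\frac{\eta^2\beta\,a_{22}^3a_{33}a_{44}}{4\gamma_2\gamma_3},
\]
and $\kappa_2=0$ if $n=3$. By \eqref{eq:pj} and \eqref{eq:sizes}, $|\kappa_1|\asymp q^{-2}$ and $\kappa_2=O(e^{-1/2}q^{3/2+2+9/2-8})=O(e^{-1/2})$. Put $\kappa=\max\{|\kappa_1|,|\kappa_2|\}$, and pass to a subsequence on which $(\kappa_1,\kappa_2)/\kappa$ converges. The limit is non-zero.

In both cases $\kappa=O(1)$ and $1/\kappa=\Ot(1)$. Consequently
\[
I=\kappa\big([G_1,\dots,G_m]+o(1)\big),
\]
where $m\in\{3,5\}$ and $G_1,\dots,G_m$ are fixed, linearly independent polynomials in $X_2,\dots,X_h$. They remain independent on every open ball. Taking a small ball inside $Z$, we find $m$ points of $Z$ at which their determinant is non-zero and as small as we wish. Approximating these points by the images of points of $\mathcal T$ gives $0<I<1$, a contradiction.
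\end{proof}

\section{Arbitrary number of blocks: bounding the block size}\label{sec:size}

We now fix $e\ge2$ and let $n$ grow. In the $p$-adic limit, the volume of a ball is described by the polynomials
\[
R_s(T)=[z^s]\,\frac1{1-z}\exp\Big(T\sum_{j\ge1}a_jz^j\Big),\qquad a_j=\frac1{j(q^j-1)}.
\]
The polynomial $R_s$ has degree $s$, constant term $1$ and leading coefficient $a_1^s/s!$.

\begin{lemma}\label{lem:R}
Let $e\ge2$.
\begin{enumerate}
\item The polynomials $R_e$ and $R_{e-1}$ are coprime.
\item No $\tau\in\frac1e\Z$ satisfies both
\[
R_e(\tau)=0\qquad\text{and}\qquad\big(2\tau+(q-1)(e-1)\big)R_e'(\tau)=\frac{2\tau}{q-1}R_{e-1}(\tau).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Case 1:} $e=2$. With $y=T/(q-1)$ we have $R_2=1+(1+\frac1{2(q+1)})y+\frac12y^2$, which has no real root. Since $R_1$ is linear, both claims follow.

\textbf{Case 2:} $e\ge3$ and $(q,e)\ne(2,6)$. By Zsigmondy's theorem \cite{Zsi}, there is a prime $\ell$ modulo which $q$ has order $e$. Then $\ell>e$. So $R_{e-1}$ and $R_e-a_eT$ have $\ell$-integral coefficients, while $a_e$ is not $\ell$-integral. The leading and constant coefficients of $R_{e-1}$ are units, so all its roots in $\overline{\mathbb Q}_\ell$ are units. But $R_e$ does not vanish at a unit. This proves (1).

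In (2), $\tau$ is $\ell$-integral, so the first equation forces $\tau\equiv0\pmod\ell$. Then $2\tau+(q-1)(e-1)$ is a unit, and $R_e'(\tau)$ is not integral. The right side of the second equation is integral, a contradiction.

\textbf{Case 3:} $(q,e)=(2,6)$. Take $\ell=31$. Among $a_1,\dots,a_6$, only $a_5$ is not $\ell$-integral. We have $R_1=1+T$, and both $R_5-a_5T$ and $R_6-a_5T(1+T)$ are integral. Thus $(R_6-R_1R_5)/T$ is an integral polynomial. Its leading coefficient $-1/144$ and its constant term $a_6-a_1=-377/378$ are units, so all its roots are units. Since $R_5$ vanishes neither at $0$ nor at a unit, (1) follows.

In (2), the first equation gives $\tau\equiv0$ or $-1\pmod{31}$. The second gives $(2\tau+5)(2\tau+1)-2\tau^2\equiv0\pmod{31}$. At these two residues the left side is $5$ and $-5$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:size}
For every $e\ge2$ there is $n_0(e)$ such that, for all $q$, all $t$ and all $n>n_0(e)$, the space $\M$ contains no perfect code of radius $e$.
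\end{theorem}
\begin{proof}
Suppose that there is a sequence of perfect codes of radius $e$ with $n\to\infty$, where $q$ and $t$ may vary. In this proof the implied constants depend only on $e$. We write $O^*(Y)$ for a quantity of absolute value at most $q^{O(1)}Y$. Note that $O^*(1/Q)$ tends to $0$.

Let $v_q$ be the $p$-adic valuation with $v_q(q)=1$. For rational numbers, $a\equiv_jb$ means that $v_q(a-b)\ge jn-O(1)$. We call a rational number \emph{small} if its numerator and denominator are $O^*(1)$. The coefficients of $R_e$ and $R_{e-1}$ are small. A small number $a$ with $a\equiv_10$ is eventually zero.

\smallskip\noindent
\textbf{Step 1: $N_1$ lies in an arithmetic progression.}
Put
\[
P=\frac{F_0^{\,t}}{1-z}=\frac1{1-z}\exp\Big(t\sum_{j\ge1}(1-Q^j)a_jz^j\Big).
\]
By Lemma \ref{lem:F}, $F_d/F_0\equiv1+\qb d1Qz/(1-q^{n-1}z)$ modulo $Q^2\Z[[z]]$. Hence
\[
L(u)\equiv c_0+Qc_1N_1(u)\pmod{Q^2},
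\]
where the integers $c_0=[z^e]P$ and $c_1=[z^{e-1}]P/(1-q^{n-1}z)$ satisfy
\[
c_0\equiv_2R_e(t)-\frac{Qt}{q-1}R_{e-1}(t),\qquad c_1\equiv_1R_{e-1}(t).
\]
Now $Q^2$ divides $V=L(0)$, and $N_1(0)=N\equiv_1-t/(q-1)$. It follows that
\begin{equation}\label{eq:V}
R_e(t)-\frac{2Qt}{q-1}R_{e-1}(t)\equiv_20 .
\end{equation}
By Lemma \ref{lem:R}(1) and Cramer's rule, $GR_e+G'R_{e-1}=1$ for some polynomials $G,G'$ of degree less than $e$ with small coefficients. Since $R_e(t)\equiv_10$, we get $v_q(R_{e-1}(t))=O(1)$, and so $v_q(c_1)=O(1)$.

On the support of $\nu$ we have $L(u)\equiv L(0)\equiv0\pmod{Q^2}$. Thus, with $M=Q/\gcd(Q,c_1)$,
\begin{equation}\label{eq:prog}
N_1\in N+M\Z\quad\text{on }\operatorname{supp}\nu,\qquad 1/M=O^*(1/Q).
\end{equation}

\smallskip\noindent
\textbf{Step 2: moments.}
By \eqref{eq:moments} and \eqref{eq:cauchy}, the moments of $\chi_1$ of order at most $2e$ are $O^*(1)$. In particular $\E X_1^4=O^*(1)$. Let $Y=N_1(u)-N_1(u')$, where $u,u'$ are independent with law $\nu$. By \eqref{eq:prog}, $Y^4\ge M^2Y^2$. We integrate this, using \eqref{eq:X1}, Proposition \ref{prop:nu} and $2e\ge4$, and obtain $2M^2\sigma^2=O^*(\sigma^4)$. Therefore
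\[
1/\sigma=O^*(1/Q).
\]

Under the uniform measure, $X_1$ has mean $0$ and variance $1$, and its $j$-th cumulant is $O^*(\sigma^{2-j})$ for $3\le j\le2e$. For a matrix $x$ of rank one, exactly $2Q-q-2$ matrices $y$ of rank one satisfy $\rk(x+y)=1$. So $\E\phi_1^3=k_1(2Q-q-2)/Q^3$, and the third cumulant of $X_1$ is
\[
\frac{2Q-q-2}{Q\sigma}=\frac2\sigma+O^*\Big(\frac1{Q\sigma}\Big).
\]
By \eqref{eq:ks} we also have
\[
V=\binom tek_1^e+O(t^{e-1}Q^{2e})=\frac{(Q\sigma)^{2e}}{e!}\big(1+O^*(\sigma^{-2})\big).
\]
Let $\nu'$ be $\nu$ with its atom at $0$ removed. For $0\le j\le2e$, Proposition \ref{prop:nu} and \eqref{eq:X1} give
\[
m_j:=\int X_1^j\,d\nu'=\E X_1^j-(Q\sigma)^j/V .
\]
Let $\mathbf m^0$ be the vector of standard Gaussian moments of orders $0,\dots,2e$, with $e!$ subtracted from the last one. The estimates above have two consequences.
\begin{enumerate}
\item[(a)] The difference $m_j-m^0_j$ is $O^*(\sigma^{-2})$ for even $j$, and $O^*(\sigma^{-1})$ for odd $j$.
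\item[(b)] For $j<2e$, $m_j$ differs by $O^*(1/(Q\sigma))$ from the $j$-th moment of a standardized Poisson variable of parameter $\mu=\sigma^2/4$. Indeed, the cumulant of order $i\ge2$ of that variable is $(2/\sigma)^{i-2}$.
\end{enumerate}

\smallskip\noindent
\textbf{Step 3: quadrature nodes.}
Let $\pi$ be the monic orthogonal polynomial of degree $e$ for the distribution of $X_1$ under $\nu'$. Its coefficients are rational functions of $m_0,\dots,m_{2e-1}$, regular at $\mathbf m^0$. So $\pi\to e!H_e$, and its zeros $x_1,\dots,x_e$ are eventually real and simple.

The monic orthogonal polynomials for the Poisson law, the Charlier polynomials, satisfy $xP_j=P_{j+1}+(j+\mu)P_j+j\mu P_{j-1}$. Hence the zeros of $P_e$ have sum $e\mu+\binom e2$. After standardizing, (b) gives
\begin{equation}\label{eq:trace}
\sigma\sum_{i=1}^ex_i=e(e-1)+O^*(1/Q).
\end{equation}

The integral $\int\pi(X_1)^2d\nu'$ is a rational function of $m_0,\dots,m_{2e}$, regular at $\mathbf m^0$. It vanishes there, because $e!H_e$ has squared Gaussian norm $e!$. It is unchanged when all odd moments change sign, so its first derivatives with respect to the odd moments vanish at $\mathbf m^0$. By (a),
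\[
\int\pi(X_1)^2\,d\nu'=O^*(\sigma^{-2}).
\]
Put $\pi_i(x)=\pi(x)/(x-x_i)$. The mass of $\pi_i(X_1)^2\nu'$ tends to a positive constant. Normalize this measure to a probability measure. Under it, $X_1$ has mean $x_i$, because $\pi$ is orthogonal to $\pi_i$, and has variance $O^*(\sigma^{-2})$. Hence $N_1$ has mean $N/Q+\sigma x_i$ and variance $O^*(1)$.

A random variable with values in $N+M\Z$, whose mean is at distance $\delta$ from this set, has variance at least $\delta(M-\delta)\ge\delta M/2$. So \eqref{eq:prog} shows that each $N/Q+\sigma x_i$ is within $O^*(1/Q)$ of $N+M\Z$. Summing over $i$ and using \eqref{eq:trace}, we find an integer $I$ with
\[
eN/Q+e(e-1)-eN-MI=O^*(1/Q).
\]

\smallskip\noindent
\textbf{Step 4: the contradiction.}
Multiplying by $Q$, we see that the integer
\[
\rho=-\frac{et(Q-1)^2}{q-1}+Qe(e-1)-QMI
\]
is $O^*(1)$. Hence $\tau=-(q-1)\rho/e\in\frac1e\Z$ is small. Since $QM\equiv_20$, we have $t(1-2Q)\equiv_2\tau+Q(q-1)(e-1)$, that is,
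\[
t\equiv_2\tau+Q\big(2\tau+(q-1)(e-1)\big).
\]
Substituting this in \eqref{eq:V} gives
\[
R_e(\tau)+Q\Big(\big(2\tau+(q-1)(e-1)\big)R_e'(\tau)-\frac{2\tau}{q-1}R_{e-1}(\tau)\Big)\equiv_20 .
\]
The number $R_e(\tau)$ is small and $\equiv_10$, so it is eventually zero. The same argument then applies to the coefficient of $Q$. This contradicts Lemma \ref{lem:R}(2).
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorems \ref{thm:radius} and \ref{thm:size}, we may take for $c$ the maximum of $e_0$ and of the $n_0(e)$ with $2\le e\le e_0$. It remains to bound $t$ for fixed $q$, $n$ and $e\ge2$.

The volume $V=[z^e]\big(\sum_sk_sz^s\big)^t/(1-z)$ is a polynomial in $t$ of degree $e$, with constant term $1$ and leading coefficient $k_1^e/e!$. Moreover $e!V\in\Z[t]$. If $V$ had only one distinct complex root, it would equal $(1+at)^e$ with $a$ rational. Then $e!=(k_1/a)^e$, which is impossible, because the exponent of $2$ in $e!$ lies strictly between $0$ and $e$.

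By a theorem of P\'olya and Siegel (see \cite[Chapter 7]{ST}), if $f\in\Z[T]$ has at least two distinct complex roots, then the greatest prime factor of $f(t)$ tends to infinity with $t$. So $V$ is a power of $p$ for only finitely many $t$. Proposition \ref{prop:vol} completes the proof.
\end{proof}

\section{Conclusions}

For square blocks of a common size $n\ge2$, a perfect code of radius $e\ge2$ can exist only for finitely many pairs $(n,e)$, independently of the field and of the number of blocks. Over each fixed field there are only finitely many such codes. With two blocks there is no perfect code of positive radius.

This falls short of a complete classification. We have not computed the constant in Theorem \ref{thm:main}, and we have not excluded the pairs $(n,e)$ below it. For those pairs our argument does not bound $q$. Radius one with more than two blocks, rectangular blocks, and blocks of different sizes are not treated here. It would be interesting to make the constant explicit and to extend the method to rectangular blocks.

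\end{document}
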